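# The Need of a Deadzone for Zero Practical Asymptotic Gain in Time-Invariant Adaptive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive controller with a deadzone can keep all states bounded and bring the output to a residual set that does not depend on the size of the disturbance. We ask whether the same can be done without a deadzone. We consider time-invariant, finite-dimensional, locally Lipschitz systems that are affine in the disturbance, with $C^2$ input coefficients. We assume that a disturbance impulse can move the output out of the residual set. We prove that every such system with the above two properties contains a deadzone, in a sense that is made precise. If the system is real analytic, then the two properties cannot hold together even for a single initial condition.

For the scalar linear plant with an unknown parameter, these results exclude all locally Lipschitz, time-invariant controllers, of any order, whose update law is analytic in the plant state. The exact limit on the smoothness of the update law is given by the Denjoy–Carleman condition. The assumption on impulses cannot be dropped. For a stabilizable single-input linear plant with input vector $B$, matched analytic uncertainty and output matrix $C$, an analytic controller with both properties exists if and only if $CB=0$.

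## Table of Contents

1) Introduction
2) Deadzones for Systems with Inputs
3) Proving the Existence of a Deadzone
4) The Case of Analytic Systems
5) The Need of a Deadzone in Adaptive Control
6) The Limits of the Obstruction

Notes and comments

References

**Notation.**

∗ $|x|$ is the Euclidean norm of a vector $x$ and $x'$ is its transpose. We write $\mathbb{R}_+=[0,+\infty)$ and $a^+=\max(a,0)$.

∗ Inputs are measurable functions on $\mathbb{R}_+$, and $\|d\|_\infty$ is the essential supremum of $|d(t)|$.

∗ "Analytic" means real analytic. $D\Phi$ is the Jacobian matrix of $\Phi$. For a local diffeomorphism $\Phi$ and a vector field $X$ we set $(\Phi^*X)(x)=(D\Phi(x))^{-1}X(\Phi(x))$.

# 1) Introduction

In [14], Karafyllis and Krstic compare three adaptive controllers for the plant

$$\dot y=\theta y+u+d,\qquad y,u,d\in\mathbb{R}, \tag{1}$$

where no bound is known for the constant $\theta$ or for the bounded disturbance $d$. The three update laws are

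$$\dot{\hat\theta}=\Gamma y^2,\qquad \dot{\hat\theta}=\Gamma y^2-\sigma\hat\theta,\qquad \dot z=\Gamma e^{-z}\left(y^2/2-\varepsilon\right)^+ . \tag{2}$$

The first law lets the gain drift. The second law, the σ-modification, gives bounded solutions but an unknown residual set. The third law belongs to the Deadzone-Adapted Disturbance Suppression (DADS) controller. It gives bounded solutions and $\limsup_{t\to+\infty}|y(t)|\le\sqrt{2\varepsilon}$, however large $\theta$ and $d$ are. In the terminology of [14], DADS achieves the practical Uniform Bounded-Input-Bounded-State (p-UBIBS) property and the zero practical Output Asymptotic Gain (zero p-OAG) property.

It is pointed out in [14] that the available tool for the zero p-OAG property (Theorem 8 there) is restricted to systems with a deadzone. This suggests a question.

*Is the deadzone only a convenient design device, or must every controller with these two properties contain one?*

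Example 2 in [13] shows that the zero p-OAG property with a residual independent of $\theta$ is lost when the deadzone is replaced by linear leakage. That example concerns one specific controller. A general controller may contain filters, identifiers and oscillators, and it may stop the drift by having infinitely many attractors. We show in Section 6 that the last mechanism does work for certain outputs.

We answer the question for time-invariant, finite-dimensional systems that are affine in the disturbance.

i) If a disturbance impulse can move the output out of the residual set, then every locally Lipschitz system with $C^2$ input coefficients and the two properties has a deadzone (Theorem 1). For the plant (1), this means that at certain controller states, a linear combination of the update laws vanishes on an interval of values of $y$ without vanishing identically (Corollary 1).

ii) Under the same assumption on impulses, an analytic system fails from every initial condition (Theorem 2). Thus a special initialization of an analytic controller does not help.

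iii) For plants with matched uncertainty and a known nominal stabilizer, no deadzone is needed if the disturbance does not appear in the derivative of the output. It suffices to use a sine as the leakage term (Theorem 3).

# 2) Deadzones for Systems with Inputs

Consider the system

$$\dot x=F(x)+G(x)d,\qquad Y=h(x),\qquad x\in\mathbb{R}^N,\ d\in\mathbb{R}^l, \tag{3}$$

where $F$ is locally Lipschitz, $G$ is of class $C^2$ and $h$ is continuous. These regularity assumptions are in force throughout.

We use the following notions from [14]. System (3) has the *p-UBIBS property* if, for every $r>0$, the solutions with $|x(0)|\le r$ and $\|d\|_\infty\le r$ exist on $\mathbb{R}_+$ and have a common bound. It has the *zero p-OAG property with constant $\alpha>0$* if every solution with a bounded input exists on $\mathbb{R}_+$ and satisfies

$$\limsup_{t\to+\infty}|h(x(t))|\le\alpha. \tag{4}$$

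We need only the following consequences of these two properties.

**(B)** *There exist $x_0\in\mathbb{R}^N$ and $\delta>0$ such that each solution with $x(0)=x_0$ and $\|d\|_\infty\le\delta$ exists on $\mathbb{R}_+$ and is bounded.*

**(Z)** *Each bounded solution on $\mathbb{R}_+$ that corresponds to a bounded input satisfies (4).*

For $s\in\mathbb{R}^l$, let $J_s(x)$ be the value at time 1 of the solution of $\dot\xi=G(\xi)s$ with $\xi(0)=x$. This is the jump caused by a disturbance impulse of size $s$. The map $(s,x)\mapsto J_s(x)$ is of class $C^2$ on an open set. On this set we define the locally Lipschitz map

$$F_s(x)=(J_s^*F)(x).$$

If $G$ is constant, then $J_s(x)=x+Gs$ and $F_s(x)=F(x+Gs)$. The assumption on impulses is the following.

**(A)** *For every $x\in\mathbb{R}^N$ there exists $s\in\mathbb{R}^l$ such that $J_s(x)$ is defined and $|h(J_s(x))|>\alpha$.*

**Definition 1:** *System (3) has a deadzone at $x^*$ if there exist $p\in\mathbb{R}^N$, $r>0$ and $s^*\in\mathbb{R}^l$ such that*

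$$p'G(x^*)=0,\qquad p'F_s(x^*)=0\ \text{ for all }|s|<r,\qquad p'F_{s^*}(x^*)>0. \tag{5}$$

The meaning of (5) is clearest for constant $G$. The variable $z=p'x$ then satisfies $\dot z=p'F(x)$, an equation in which the disturbance does not appear. Its rate is exactly zero at all states to which a small impulse can move $x^*$. Its rate is positive after a certain larger impulse.

**Example 1:** Consider (1) with the DADS controller, so that $x=(y,z)'$, $G=(1,0)'$ and $Y=y$. Assumption (A) holds for every $\alpha$. For $x^*=(0,z^*)'$ and $p=(0,1)'$ we get $p'F_s(x^*)=\Gamma e^{-z^*}(s^2/2-\varepsilon)^+$. Hence (5) holds with $r=\sqrt{2\varepsilon}$ and any $s^*>r$. ◁

The proofs use inputs that we call *spikes*. Given $s\in\mathbb{R}^l$ and $T>0$, let $\lambda(t)=1-|t/T-1|$ for $t\in[0,2T]$. Suppose that $\zeta$ solves

$$\dot\zeta=F_{\lambda(t)s}(\zeta),\qquad t\in[0,2T]. \tag{6}$$

By the chain rule, $x(t)=J_{\lambda(t)s}(\zeta(t))$ solves (3) with $d=s/T$ on $[0,T)$ and $d=-s/T$ on $[T,2T]$. This solution satisfies

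$$x(0)=\zeta(0),\qquad x(T)=J_s(\zeta(T)),\qquad x(2T)=\zeta(2T). \tag{7}$$

# 3) Proving the Existence of a Deadzone

**Theorem 1 (Necessity of a deadzone):** *Suppose that (A), (B), (Z) hold and let $\eta>0$. Then system (3) has a deadzone at a point $x^*$, and $x^*,s^*$ in (5) can be chosen so that*

$$|h(x^*)|\le\alpha,\qquad |h(J_{\lambda s^*}(x^*))|<\alpha+\eta\ \text{ for all }\lambda\in[0,1]. \tag{8}$$

*If (B) holds for every $\delta>0$, and in particular if (3) has the p-UBIBS property, then the set of such points $x^*$ is unbounded.*

**Discussion of Theorem 1:** By (8), the deadzone ends before the output exceeds $\alpha+\eta$. The reason for its existence is the following. Small inputs confine the state to a compact set $K$. A short spike takes the output out of the residual set and brings the state back almost to where it started. If the state could always land in $K$ again, then spikes could be repeated forever, contrary to (Z). So a spike must move the state in a direction in which small inputs cannot move it at all.

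Fix $\delta$ as in (B). Let $R(x)$ be the set of all points on solutions of (3) that start at $x$ and have $\|d\|_\infty\le\delta$. We call a set *$\delta$-invariant* if every solution that starts in it and has $\|d\|_\infty\le\delta$ exists on $\mathbb{R}_+$ and stays in it.

**Lemma 1:** *Suppose that (B) holds. Then there exists $x_1\in R(x_0)$ such that the closure $K_1$ of $R(x_1)$ is compact and $\delta$-invariant. Moreover, $K_1$ contains a non-empty, compact, $\delta$-invariant set $K$ such that $R(x)$ is dense in $K$ for every $x\in K$.*

**Proof:** Suppose that $R(x)$ is unbounded for every $x\in R(x_0)$. Start at $x_0$, and for $j=1,2,\dots$ apply first $d=0$ for one unit of time and then an input bounded by $\delta$ that leads to a point of norm at least $j$. This gives an unbounded solution, contrary to (B). Hence $R(x_1)$ is bounded for some $x_1\in R(x_0)$.

By continuous dependence on initial conditions, a solution that starts in $K_1$ and has $\|d\|_\infty\le\delta$ stays in $K_1$ as long as it exists. It therefore exists on $\mathbb{R}_+$. By Zorn's lemma, there is a minimal element $K$ among the non-empty, compact, $\delta$-invariant subsets of $K_1$. For $x\in K$, the closure of $R(x)$ is such a subset and is contained in $K$, so it equals $K$. ◁

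The next lemma allows inputs of arbitrary size. Since (Z) concerns only bounded inputs, we need a category argument to obtain one bound for infinitely many excursions of the output.

**Lemma 2:** *Suppose that (B), (Z) hold and let $K$ be as in Lemma 1. Then there exists $\bar x\in K$ with the following property. If a solution of (3) with a bounded input satisfies $x(0)\in R(\bar x)$ and $x(t_1)\in K$, then $|h(x(t))|\le\alpha$ for all $t\in[0,t_1]$. In particular, $|h|\le\alpha$ on $K$.*

**Proof:** For each integer $j\ge1$, let $A_j$ be the set of points of $K$ that are initial values of a solution on $[0,j]$ with

$$\|d\|_\infty\le j,\qquad \max_{[0,j]}|x(t)|\le j,\qquad \max_{[0,j]}|h(x(t))|\ge\alpha+1/j,\qquad x(j)\in K. \tag{9}$$

Every sequence of such solutions has a subsequence that converges uniformly and whose inputs converge weakly-∗. The limit solves (3), because (3) is affine in $d$, and it satisfies (9). Hence $A_j$ is closed.

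Suppose that $A_j$ has non-empty interior relative to $K$. By Lemma 1, every point of $K$ can be steered to $A_j$, within $K$, by an input bounded by $\delta$. Alternating such arcs with arcs that satisfy (9), we obtain a bounded solution on $\mathbb{R}_+$ with $\|d\|_\infty\le\max(\delta,j)$ that violates (4). This contradicts (Z).

Thus each $A_j$ is nowhere dense in $K$, and Baire's theorem gives $\bar x\in K\setminus\bigcup_jA_j$. Suppose that some solution violates the stated property. We precede it by an arc that starts at $\bar x$, and we continue it inside $K$ with $d=0$. The result satisfies (9) for large $j$, which is a contradiction. Finally, the case $t_1=0$ gives $|h|\le\alpha$ on $R(\bar x)$, which is dense in $K$. ◁

For smooth vector fields, the next lemma follows from Krener's argument [17], which selects a submanifold of maximal dimension. The third law in (2) is only Lipschitz, so we replace the submanifold by the support of a current. We use the following facts (see 4.1.14, 4.1.25 and 4.1.26 in [9]).

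- For a compact box $Q\subset\mathbb{R}^k$ and a Lipschitz map $\Phi:Q\to\mathbb{R}^N$, the current $\Phi_\#[Q]$ assigns to each smooth $k$-form $\omega$ the number $\int_Q\Phi^*\omega$.
- The push-forward of compactly supported integral currents by Lipschitz maps respects composition, commutes with the boundary operator and satisfies $\operatorname{spt}(\Psi_\#\mathcal T)\subseteq\Psi(\operatorname{spt}\mathcal T)$.
- Let $v:Q\to\mathbb{R}^k$ be Lipschitz, and let $\beta$ be a smooth function with integral 1 and compact support in an open ball that does not meet $v(\partial Q)$. Then $\int_Q\beta(v)\det Dv$ is the Brouwer degree of $v$ on that ball.

**Lemma 3:** *Let $\phi^0,\dots,\phi^l$ be the flows of globally Lipschitz vector fields on $\mathbb{R}^N$. Let $S$ be a non-empty set with $\phi^i_t(S)\subseteq S$ for all $i$ and all $t\ge0$. Then there exist a compact set $M\subseteq S$ and an open set $U$ such that $M\cap U\neq\emptyset$ and, for every $x\in M\cap U$ and every $i$, we have $\phi^i_t(x)\in M$ for all sufficiently small $|t|$.*

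**Proof:** If all the vector fields vanish on $S$, we take for $M$ a point of $S$ and $U=\mathbb{R}^N$. Otherwise, let $k$ be the largest integer for which there is a Lipschitz map $\Phi$ from a compact box in $\mathbb{R}^k$ into $S$ whose derivative has rank $k$ on a set of positive measure. Then $1\le k\le N$.

Choose an interior point of the box at which $\Phi$ is differentiable with rank $k$. After translations, this point is $0$ and $\Phi(0)=0$. Let $L$ be a linear left inverse of $D\Phi(0)$. Restrict $\Phi$ to a cube $Q=[-r,r]^k$ that is so small that

$$|L\Phi(\tau)-\tau|\le r/2\quad\text{for all }\tau\in Q. \tag{10}$$

Define

$$\mathcal T=\Phi_\#[Q],\qquad M=\operatorname{spt}\mathcal T\subseteq\Phi(Q)\subseteq S,\qquad U=\mathbb{R}^N\setminus\Phi(\partial Q).$$

By (10), the linear homotopy between $L\Phi$ and the identity keeps $\partial Q$ outside the ball $\{|\tau|<r/2\}$. So $L\Phi$ has degree 1 on this ball. Take $\beta$ as above for this ball and let $\omega=L^*(\beta\,d\tau_1\wedge\dots\wedge d\tau_k)$. Then $\mathcal T(\omega)=1$, while $\omega$ vanishes near $\Phi(\partial Q)$. Hence $M\cap U\ne\emptyset$.

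Let $\phi=\phi^i$ and $t>0$. The map $H(\sigma,\tau)=\phi_\sigma(\Phi(\tau))$ is Lipschitz on $[0,t]\times Q$ and takes values in $S$. By maximality of $k$, its derivative has rank at most $k$ almost everywhere. Therefore $H_\#[[0,t]\times Q]=0$. Taking the boundary, we find that $(\phi_t)_\#\mathcal T-\mathcal T$ is supported in the compact set $B_t=H([0,t]\times\partial Q)$. Since $\phi_t$ is a bi-Lipschitz homeomorphism of $\mathbb{R}^N$, the support of $(\phi_t)_\#\mathcal T$ is $\phi_t(M)$. Consequently,

$$\phi_t(M)\setminus B_t=M\setminus B_t. \tag{11}$$

Let $x\in M\cap U$. For small $t>0$, neither $x$ nor $\phi_t(x)$ belongs to $B_t$. Then (11) gives $\phi_t(x)\in M$ and $x\in\phi_t(M)$. The second inclusion means that $\phi_{-t}(x)\in M$. ◁

We call $p$ a *normal* to a compact set $M$ at $x\in M$ if, for some $\varepsilon>0$, $x$ is a point of $M$ nearest to $x+\varepsilon p$. We need two standard facts.

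**(N1)** *If a curve $c:(-t_0,t_0)\to M$ is differentiable at $0$, then $p'\dot c(0)=0$ for every normal $p$ at $c(0)$.*

**(N2)** *Let $W$ be open and let $X(t,x)$ be locally Lipschitz on $[0,t_1]\times W$. Suppose that $p'X(t,x)=0$ for all $t$, all $x\in M\cap W$ and all normals $p$ at $x$. Then every solution $\zeta:[0,t_1]\to W$ of $\dot\zeta=X(t,\zeta)$ that starts in $M$ stays in $M$.*

Fact (N1) holds because $|c(t)-c(0)-\varepsilon p|^2$ is minimal at $t=0$. Fact (N2) is Bony's invariance theorem [6], whose proof we recall. Let $e(t)$ be the squared distance from $\zeta(t)$ to $M$. Near a time at which $e=0$, a point $x$ of $M$ nearest to $\zeta(t)$ lies in $W$, and $\zeta(t)-x$ is a normal at $x$. Hence $\dot e=2(\zeta-x)'(X(t,\zeta)-X(t,x))\le \mathrm{const}\cdot e$ almost everywhere near that time, and Gronwall's lemma applies.

**Proof of Theorem 1:** Let $K$ and $\bar x$ be given by Lemmas 1 and 2, and let $G_1,\dots,G_l$ be the columns of $G$. Multiply the vector fields $F,F+\delta G_1,\dots,F+\delta G_l$ by a smooth, compactly supported function that equals 1 near $K$. Lemma 3, applied with $S=R(\bar x)$, gives a compact set $M\subseteq R(\bar x)\subseteq K$ and an open set $U$.

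*Step 1: The two equalities in (5).* Let $x\in M\cap U$ and let $p$ be a normal at $x$. Lemma 3 and (N1) give

$$p'F(x)=0,\qquad p'G(x)=0. \tag{12}$$

Choose $r>0$ such that $J_s(x)$ is defined and lies in $U$ for all $|s|<r$. For such an $s$, consider the curve $c(t)=J_{-s}(\phi_t(J_s(x)))$, where $\phi$ is the local flow of $F$. For small $|t|$, the three arcs that define $c(t)$ lie in $U$. Since (12) holds at all points of $M\cap U$, we may apply (N2) to the vector fields $Gs$, $\pm F$ and $-Gs$. This gives $c(t)\in M$. As $c(0)=x$ and $\dot c(0)=F_s(x)$, fact (N1) yields

$$p'F_s(x)=0\quad\text{for all }|s|<r. \tag{13}$$

*Step 2: The inequality in (5).* Take $x_2\in M\cap U$. By Lemma 2, $|h(x_2)|\le\alpha$. Take $s$ from (A) and, if necessary, replace it by a smaller positive multiple of itself, so that

$$|h(J_s(x))|>\alpha,\qquad |h(J_{\lambda s}(x))|<\alpha+\eta\ \text{ for all }\lambda\in[0,1] \tag{14}$$

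holds at $x=x_2$. Then (14) holds for all $x$ in an open ball $W\subseteq U$ centered at $x_2$.

Suppose that $p'F_{\lambda s}(x)=0$ for all $\lambda\in[0,1]$, all $x\in M\cap W$ and all normals $p$ at $x$. For small $T$, the solution of (6) with $\zeta(0)=x_2$ stays in $W$, and by (N2) it stays in $M$. By (7) and (14), the corresponding spike starts in $R(\bar x)$, passes through a point with $|h|>\alpha$ and ends in $M\subseteq K$. This contradicts Lemma 2.

Hence $p'F_{\lambda s}(x^*)\ne0$ for some $\lambda\in[0,1]$, some $x^*\in M\cap W$ and some normal $p$ at $x^*$. Put $s^*=\lambda s$ and replace $p$ by $-p$ if necessary. Then (12) and (13) give (5), while Lemma 2 and (14) give (8).

*Step 3: Unboundedness.* Suppose that (B) holds for every $\delta$. For $\delta=j=1,2,\dots$, the construction gives a point $x_j^*$ in a $j$-invariant set on which $|h|\le\alpha$. Suppose that a subsequence of $(x_j^*)$ converges to $x_\infty$. By (A) and (7), the first half of a short spike is a constant input $s/T$ that steers $x_\infty$ into $\{|h|>\alpha\}$. It does the same for all nearby points. This is impossible for $x_j^*$ when $j\ge|s|/T$. Hence $|x_j^*|\to+\infty$. ◁

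# 4) The Case of Analytic Systems

An analytic system has no deadzone, because $\lambda\mapsto p'F_{\lambda s^*}(x^*)$ is analytic on $[0,1]$. So Theorem 1 shows that it cannot satisfy (A), (B) and (Z). However, (Z) refers to all initial conditions, and the set $K$ need not be reachable from $x_0$. Since the designer is free to initialize the controller, this leaves a possibility open. The next theorem excludes it.

**Theorem 2 (Failure from every initial condition):** *Let $F$ and $G$ be analytic and suppose that (A) holds. Then for every $x_0\in\mathbb{R}^N$ at least one of the following holds.*

**(i)** *For every $\delta>0$ there is an input with $\|d\|_\infty\le\delta$ for which the maximal solution from $x_0$ is unbounded.*

**(ii)** *There is a bounded input for which the solution from $x_0$ is bounded on $\mathbb{R}_+$ and satisfies $\limsup_{t\to+\infty}|h(x(t))|>\alpha$.*

We show that a spike can be made to end exactly at a point that is also reachable by small inputs. The difficulty is to do this with a locally uniform bound on the spike, since the dimension of the reachable sets may change from point to point.

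Let $\mathcal O$ be the ring of germs of analytic functions at a point $\bar x\in\mathbb{R}^N$, and let $\mathfrak m$ be the ideal of germs that vanish at $\bar x$. This is a Noetherian local ring. By Krull's intersection theorem (Corollary 10.19 in [3]), every submodule $\mathcal N$ of $\mathcal O^N$ satisfies

$$\mathcal N=\bigcap_{j\ge1}\left(\mathcal N+\mathfrak m^j\mathcal O^N\right). \tag{15}$$

**Lemma 4:** *Let $\mathcal N\subseteq\mathcal O^N$ be generated by $Z_1,\dots,Z_k$. Let $\Lambda$ be a connected open subset of a Euclidean space, and let $X(x,\mu)\in\mathbb{R}^N$ be analytic near $\{\bar x\}\times\Lambda$. Suppose that $X(\cdot,\mu)\in\mathcal N$ for all $\mu$ in a non-empty open subset of $\Lambda$. Then:*

**(a)** *$X(\cdot,\mu)\in\mathcal N$ for all $\mu\in\Lambda$.*

**(b)** *For every $\bar\mu\in\Lambda$ there are analytic functions $c_i$ such that $X(x,\mu)=\sum_i c_i(x,\mu)Z_i(x)$ near $(\bar x,\bar\mu)$.*

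**Proof:** By (15), membership in $\mathcal N$ is equivalent to a family of homogeneous linear equations, each of which involves finitely many Taylor coefficients at $\bar x$. The Taylor coefficients of $X(\cdot,\mu)$ are analytic in $\mu$. This proves (a), and it shows that all derivatives of $X$ with respect to $\mu$ also belong to $\mathcal N$.

Let $\tilde{\mathcal O}$ be the ring of analytic germs at $(\bar x,\bar\mu)$, with maximal ideal $\tilde{\mathfrak m}$. Let $\tilde{\mathcal N}$ be the $\tilde{\mathcal O}$-module generated by $Z_1,\dots,Z_k$. Taylor expansion in $\mu-\bar\mu$ gives $X\in\tilde{\mathcal N}+\tilde{\mathfrak m}^j\tilde{\mathcal O}^N$ for every $j$. Now (b) follows from (15) for $\tilde{\mathcal O}$. ◁

**Proof of Theorem 2:** Suppose that (i) fails. Then (B) holds for $x_0$ and some $\delta>0$. Let $x_1$ and $K_1$ be as in Lemma 1, and fix any $\bar x\in K_1$.

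For $v=(a,b)\in\mathbb{R}\times\mathbb{R}^l$, put $X_v=aF+Gb$. A *word* is a finite sequence $\mathbf v=(v_1,\dots,v_k)$ of such pairs. Let $\Phi_{\mathbf v}$ be the map obtained by following $X_{v_1},\dots,X_{v_k}$ in this order, each for one unit of time. The empty word gives the identity. We call a word *admissible* if $|b_i|<\delta a_i$ for all $i$. An admissible word describes the solution of (3) in which the inputs $b_i/a_i$ are applied for the times $a_i$. Hence, for admissible $\mathbf v$ and $x\in K_1$, the point $\Phi_{\mathbf v}(x)$ is defined and belongs to $R(x)$.

*Step 1: Choice of a word.* For an admissible word $\mathbf v$, let $\mathcal N(\mathbf v)\subseteq\mathcal O^N$ be generated by the germs

$$Z_i=\Phi_{(v_1,\dots,v_{i-1})}^*X_{v_i},\qquad i=1,\dots,k.$$

Since $\mathcal O^N$ is Noetherian, we can fix an admissible $\mathbf v$ for which $\mathcal N=\mathcal N(\mathbf v)$ is maximal among these modules. We claim that

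$$\Phi_{\mathbf u}^*X_v\in\mathcal N\quad\text{for all $v$ and all words $\mathbf u$ for which $\Phi_{\mathbf u}(\bar x)$ is defined.} \tag{16}$$

Consider words $\mathbf w$ of a fixed length. If $(\mathbf w,v)$ is admissible, then $\mathcal N(\mathbf v,\mathbf w,v)$ contains $\mathcal N$ and hence equals it. Its last generator therefore satisfies

$$\Phi_{(\mathbf v,\mathbf w)}^*X_v\in\mathcal N. \tag{17}$$

The set of all $(\mathbf w,v)$ for which $\Phi_{(\mathbf v,\mathbf w)}(\bar x)$ is defined is open. It is also connected, since the entries of $\mathbf w$ can be shrunk to zero one at a time, starting from the last. The admissible $(\mathbf w,v)$ form a non-empty open subset. By Lemma 4(a), (17) holds on the whole set. The choice $\mathbf w=(-v_k,\dots,-v_1,\mathbf u)$ gives (16).

*Step 2: Variation of the switching times.* For $\tau\in\mathbb{R}^k$ near $\mathbf 1=(1,\dots,1)$, define

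$$E(x,\tau)=\Phi_{(\tau_1v_1,\dots,\tau_kv_k)}(x).$$

Then $D_\tau E=(D_xE)Z(x,\tau)$, where the $i$-th column of the matrix $Z(\cdot,\tau)$ is $\Phi^*_{(\tau_1v_1,\dots,\tau_{i-1}v_{i-1})}X_{v_i}$. By (16) and Lemma 4(b), there is an analytic $k\times k$ matrix $A$ such that

$$Z(x,\tau)=Z(x,\mathbf 1)A(x,\tau) \tag{18}$$

near $(\bar x,\mathbf 1)$. Identity (18) remains true if $A$ is replaced by $I+A(x,\tau)-A(x,\mathbf 1)$. We may therefore assume that $A$ is invertible near $(\bar x,\mathbf 1)$.

By (A), there is $s$ with $|h(J_s(E(\bar x,\mathbf 1)))|>\alpha$. For $\lambda$ in a neighborhood of $[0,1]$ and $\tau$ near $\mathbf 1$, we obtain from (16)

$$(D_xE)^{-1}F_{\lambda s}(E(\cdot,\tau))=\Phi^*_{(\tau_1v_1,\dots,\tau_kv_k,(0,\lambda s))}F\in\mathcal N.$$

Apply Lemma 4(b) at each $\lambda\in[0,1]$ and use a finite partition of unity in $\lambda$. This represents the left-hand side as $Z(x,\mathbf 1)\tilde c(x,\tau,\lambda)$, with $\tilde c$ smooth. Put $c=A^{-1}\tilde c$. By (18),

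$$F_{\lambda s}(E(x,\tau))=D_\tau E(x,\tau)\,c(x,\tau,\lambda)\quad\text{on }W_1\times W_2\times[0,1], \tag{19}$$

where $W_1$ and $W_2$ are closed balls centered at $\bar x$ and $\mathbf 1$. We take these balls so small that all $\tau\in W_2$ have positive entries and, for some $\eta>0$,

$$|h(J_s(E(x,\tau)))|\ge\alpha+\eta\quad\text{on }W_1\times W_2. \tag{20}$$

*Step 3: A spike that ends in the reachable set.* Since $c$ is bounded, there is $T>0$ such that, for every $x\in W_1$, the solution of

$$\dot\tau=c(x,\tau,\lambda(t)),\qquad \tau(0)=\mathbf 1,$$

stays in $W_2$ on $[0,2T]$. Here $\lambda(t)$ is the function in (6). By (19), $\zeta(t)=E(x,\tau(t))$ solves (6).

Consider the input that consists of the word $\mathbf v$ followed by the spike with parameters $s$ and $T$. This input is the same for all $x\in W_1$. By (7) and (20), it steers $x$ through a point with $|h|\ge\alpha+\eta$ to the point $E(x,\tau(2T))$, which belongs to $R(x)$. All these arcs lie in one compact set.

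*Step 4: Repetition.* Cover $K_1$ by the interiors of finitely many balls $W_1$, each with its own input and its own $\eta$. Steer $x_0$ to $x_1$. Then apply, again and again, the input that belongs to a ball containing the current state. After each application the state is again in $R(x_1)\subseteq K_1$. Only finitely many different inputs are used. Hence the resulting solution is defined on $\mathbb{R}_+$, the input and the solution are bounded, and $\limsup_{t\to+\infty}|h(x(t))|>\alpha$. Thus (ii) holds. ◁

# 5) The Need of a Deadzone in Adaptive Control

Consider the plants with matched uncertainty from Section 4 of [14], with a disturbance added:

$$\dot y=f(y)+g(y)\left(u+\varphi(y)'\theta+d\right),\qquad y\in\mathbb{R}^n,\ u,d\in\mathbb{R}. \tag{21}$$

Here $f$ and $\varphi$ are locally Lipschitz, $f(0)=0$, $g$ is of class $C^2$ and $\theta$ is a constant vector. By a *controller* we mean

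$$u=\kappa(y,w),\qquad \dot w=\psi(y,w),\qquad w\in\mathbb{R}^m, \tag{22}$$

where $m$ is arbitrary and $\kappa,\psi$ are locally Lipschitz on $\mathbb{R}^n\times\mathbb{R}^m$. The closed-loop system has the form (3), with $x=(y,w)$ and $G=(g,0)$.

**Corollary 1 (The scalar plant):** *Suppose that, for one value of $\theta$, system (1), (22) with output $y$ has the p-UBIBS property and the zero p-OAG property with constant $\alpha$. Let $\eta>0$. Then there is an unbounded set of controller states $w^*$ with the following property. There exist $q\in\mathbb{R}^m$, a non-empty open interval $I$ and a point $\bar y$, with $I\cup\{\bar y\}\subset(-\alpha-\eta,\alpha+\eta)$, such that*

$$q'\psi(y,w^*)=0\ \text{ for all }y\in I,\qquad q'\psi(\bar y,w^*)>0.$$

**Proof:** Assumption (A) holds because $J_s(y,w)=(y+s,w)$. Apply Theorem 1 and write $x^*=(y^*,w^*)$. The equation $p'G=0$ gives $p=(0,q)$, so that $p'F_s(x^*)=q'\psi(y^*+s,w^*)$. The conclusion follows from (5) and (8). The points $w^*$ form an unbounded set because $|y^*|\le\alpha$. ◁

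**Corollary 2 (No analytic update law):** *Let $f$ and $g$ be analytic, and suppose that $g(0)'g(y)>0$ for $|y|\le\alpha$. Suppose that $\psi(\cdot,w)$ is analytic for each $w$. Then there is no $\theta$ for which system (21), (22) with output $y$ has both the p-UBIBS property and the zero p-OAG property with constant $\alpha$.*

**Proof:** Let $\gamma_s$ be the flow of $g$. In the ball $\{|y|\le\alpha\}$, the function $g(0)'y$ grows along this flow at a rate that is bounded below by a positive constant. So every integral curve leaves the ball, and (A) holds.

If both properties hold, then Theorem 1 gives (5) with $x^*=(y^*,w^*)$ and $p=(p_1,p_2)$. We have $\gamma_s^*g=g$ and $p_1'g(y^*)=0$. Hence the terms that contain $\kappa$ and $\varphi$ drop out, and

$$p'F_s(x^*)=p_1'(\gamma_s^*f)(y^*)+p_2'\psi(\gamma_s(y^*),w^*).$$

This function of $s$ is analytic on an interval that contains $0$ and $s^*$, which contradicts (5). ◁

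**Remark:** The condition on $g$ holds for all small $\alpha$ if $g(0)\neq0$, and for all $\alpha$ if $g$ is a non-zero constant. For these plants and constants, Corollary 2 covers all polynomial update laws, as well as every law obtained from the third law in (2) by analytic smoothing of the positive part.

It also shows that the combination of the two properties is not robust to errors in the update law. By Whitney's approximation theorem [21], for every positive continuous function $e(y,w)$ there is an analytic $\tilde\psi$ with $|\tilde\psi-\psi|<e$ everywhere. Replacing $\psi$ by $\tilde\psi$ destroys at least one of the two properties.

**Example 2:** Consider (1) with $u=-cy-\hat\theta y-qy^3$, where $c>0$ and $q\ge0$, and with one of the first two laws in (2). For the first law, a bounded solution with a bounded input has a square integrable and Lipschitz output, so $y(t)\to0$. Alternative (ii) of Theorem 2 is therefore false, and arbitrarily small disturbances cause unboundedness from every initial condition. For the σ-modification, all solutions with bounded inputs are bounded [14]. Hence (ii) holds for every $\alpha$ and every initial condition. By Theorem 2, every analytic controller for (1) has, at each initial condition, one of these two defects. ◁

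# 6) The Limits of the Obstruction

We now show that neither assumption (A) nor time invariance can be dropped, and we determine how smooth a deadzone can be. We use the following assumption for (21).

**(H)** *There exist a positive definite, radially unbounded function $P\in C^2(\mathbb{R}^n)$, a locally Lipschitz function $\kappa_0$ and a constant $c>0$ such that $\nabla P\,(f+g\kappa_0)\le-cP$ on $\mathbb{R}^n$.*

As in [13], we use nonlinear damping with one adapted gain:

$$u=\kappa_0(y)-(1+e^z)\left(1+|\varphi(y)|^2\right)\nabla P(y)g(y),\qquad \dot z=\psi(y,z). \tag{23}$$

With $\chi=|\theta|^2+\|d\|_\infty^2$, Young's inequality gives

$$\dot P\le-cP+\frac{\chi}{4(1+e^z)}. \tag{24}$$

**Lemma 5:** *Suppose that (H) holds. Let $\psi$ be locally Lipschitz and $2\pi$-periodic in $z$. Suppose that $\psi(y,-\pi/2)\ge0$ for all $y$, and that $\psi(y,\pi/2)\le0$ for all $y$ near $0$. Then, for every $\theta$, system (21), (23) has the p-UBIBS property. Every solution with a bounded input satisfies*

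$$P(y(t))\le e^{-ct}P(y(0))+\frac{\chi}{4c}\quad\text{for all }t\ge0, \tag{25}$$

*and $z(t)$ eventually remains in an interval of length $2\pi$.*

**Proof:** Inequality (24) gives (25) as long as the solution exists. Put $\bar P=P(y(0))+\chi/(4c)$, and let $\bar\psi$ be the maximum of $|\psi|$ on $\{P\le\bar P\}\times\mathbb{R}$. Then $|\dot z|\le\bar\psi$, so the solution exists on $\mathbb{R}_+$. By the comparison principle, $z$ never crosses a level $z_j=2\pi j-\pi/2$, $j\in\mathbb{Z}$, downwards. In particular, $z(t)\ge z(0)-2\pi$.

Choose $\varepsilon>0$ such that $\psi(y,\pi/2)\le0$ whenever $P(y)\le2\varepsilon$. Let $\bar z$ be the least level $z_j\ge z(0)$ with $\chi\le4c\varepsilon(1+e^{z_j})$, and let $T=c^{-1}\ln(1+\bar P/\varepsilon)$. Suppose that $z$ reaches $\bar z$, for the first time at $t_0$. Then (24) gives $P(y(t))\le2\varepsilon$ for $t\ge t_0+T$. After time $t_0+T$, the gain $z$ cannot cross a level $z_j+\pi$ upwards. Hence, whether or not $\bar z$ is reached,

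$$z(t)\le\bar z+T\bar\psi+2\pi\quad\text{for all }t\ge0.$$

These bounds are uniform on bounded sets of initial states and inputs, which proves the p-UBIBS property. Finally, let $j$ be the largest integer such that $z(t)\ge z_j$ for some $t$. From that time on, $z_j\le z<z_{j+1}$. ◁

**Theorem 3 (Zero p-OAG without a deadzone):** *Suppose that (H) holds. Let $Y=h(y)$, where $h$ is of class $C^2$, $h(0)=0$ and $Dh(y)g(y)=0$ for all $y$. For $\Gamma>0$, consider (23) with the update law*

$$\dot z=\Gamma Q(y)-\sin z,\qquad Q(y)=|y|^2+|h(y)|^2+|Dh(y)f(y)|^2. \tag{26}$$

*Then, for every $\theta$, the closed-loop system has the p-UBIBS property. Every solution with a bounded input satisfies (25) and, for all sufficiently large $t$,*

$$\int_t^{t+1}|y(\tau)|^2d\tau\le\frac{8}{\Gamma},\qquad |Y(t)|\le\frac{4}{\sqrt\Gamma}. \tag{27}$$

**Proof:** Lemma 5 applies. For all large $t$ it gives

$$\Gamma\int_t^{t+1}Q(y(\tau))\,d\tau=z(t+1)-z(t)+\int_t^{t+1}\sin z(\tau)\,d\tau\le2\pi+1<8.$$

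This proves the first estimate in (27). Since $\dot Y=Dh(y)f(y)$, we also get

$$|Y(t)|\le\int_t^{t+1}\left(|Y|+|\dot Y|\right)d\tau\le\left(2\int_t^{t+1}Q(y(\tau))\,d\tau\right)^{1/2}\le\frac4{\sqrt\Gamma}.\qquad ◁$$

**Remark:** The choice $h=0$ is allowed. Thus an assignable bound for the mean square of the whole plant state over unit intervals needs no deadzone. The deadzone is needed for the peak values.

**Corollary 3 (Existence of an analytic controller):** *Consider the plant*

$$\dot y=Ay+B\left(u+\varphi(y)'\theta+d\right),\qquad Y=Cy,$$

*where $B\in\mathbb{R}^n$, the pair $(A,B)$ is stabilizable and $\varphi$ is analytic. There is an analytic controller (22) that achieves the p-UBIBS and zero p-OAG properties for every $\theta$ if and only if $CB=0$. In that case one controller state suffices, and any constant $\alpha>0$ can be assigned independently of $\theta$.*

**Proof:** If $CB\ne0$, then (A) holds for every $\alpha$ and Theorem 2 applies. If $CB=0$, we use Theorem 3 with a quadratic $P$, a linear $\kappa_0$ and $\Gamma=16/\alpha^2$. The controller (23), (26) is then analytic. ◁

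For the double integrator $\dot y_1=y_2$, $\dot y_2=u+d$ with both states measured, a deadzone is therefore necessary when the output is the velocity and unnecessary when it is the position.

We turn to the smoothness of the deadzone. Let $M_0=1,M_1,M_2,\dots$ be positive numbers such that $M_j/M_{j-1}$ is non-decreasing. The class $C\{M_j\}$ consists of the smooth functions $v:\mathbb{R}\to\mathbb{R}$ with the following property: for each compact interval there is $b>0$ such that $|v^{(j)}|\le b^{j+1}M_j$ on that interval for all $j$. The choice $M_j=j!$ gives the analytic functions.

We use the Denjoy–Carleman theorem (Theorems 1.3.5 and 1.3.8 in [10]). If $\sum M_{j-1}/M_j=+\infty$, then a function in $C\{M_j\}$ that vanishes on an open interval is identically zero. If the sum is finite, then $C\{M_j\}$ contains a non-negative, compactly supported function with integral 1.

**Corollary 4 (The exact smoothness threshold):** *Let $\alpha>0$. The following statements are equivalent.*

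**(i)** *There is a controller (22), with the components of $\psi(\cdot,w)$ in $C\{M_j\}$ for each $w$, such that for every $\theta$ system (1), (22) with output $y$ has the p-UBIBS property and the zero p-OAG property with constant $\alpha$.*

**(ii)** $\sum_{j\ge1}M_{j-1}/M_j<+\infty$.

**Proof:** Corollary 1 and the Denjoy–Carleman theorem show that (i) implies (ii).

Suppose that (ii) holds. After an affine change of variable and a normalization, we have a non-negative $\beta\in C\{M_j\}$ with integral 1 and support in $(\alpha/2,\alpha)$. Put $\psi(y)=\int_0^{|y|}\beta(s)\,ds$. This function belongs to $C\{M_j\}$, because $M_{j-1}\le M_j/M_1$. Lemma 5, with $f=0$, $g=1$, $\varphi(y)=y$, $P=y^2/2$ and $\kappa_0=-y$, gives the p-UBIBS property.

For a bounded input, $z$ is bounded and non-decreasing, and $\dot z=1$ whenever $|y|\ge\alpha$. So the set $\{t:|y(t)|\ge\alpha\}$ has finite measure. Since $\dot y$ is bounded, we get $\limsup_{t\to+\infty}|y(t)|\le\alpha$. ◁

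**Example 3 (Time invariance is needed):** Apply to (1) the feedback used in the last proof, together with the analytic, time-varying law

$$\dot z=\frac{1}{1+\exp\left(t(\alpha^2-y^2)\right)}.$$

Let $d$ be bounded. By (24), $y$ is bounded, and $z$ is increasing with $\dot z\le1$. If $z(t)\to+\infty$, then (24) gives $y(t)\to0$. In that case $\dot z$ is integrable, which is a contradiction. Hence the solution is bounded. Since $\dot z\ge1/2$ whenever $|y|\ge\alpha$, we obtain $\limsup_{t\to+\infty}|y(t)|\le\alpha$ as before. ◁

**Notes and comments**

- Deadzones have long been used in adaptive laws; see [19]. Their use with a single increasing gain is the basis of λ-tracking [11]. The DADS design was introduced in [13], extended to strict-feedback systems in [15], and recently extended to partial-state feedback for such systems in [12]. These works establish that a deadzone suffices. Apart from the example in [13] discussed in the Introduction, we know of no earlier result on its necessity.

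- Theorem 1 has the logical form of an internal model principle, since it derives a structure from a performance requirement. Assumption (A) plays a role similar to that of the signal detection hypothesis of Sontag [20]. A different impossibility result, on robust asymptotic regulation by smooth finite-dimensional regulators, is given in [4].

- Theorem 1 gives a deadzone at certain states. It gives no lower bound for the width of the deadzone, and it does not assert that the controller has a monotone gain. Theorems 1 and 2 use disturbances of arbitrarily large amplitude, as the zero p-OAG property allows. They do not cover discontinuous, hybrid or infinite-dimensional controllers.

- Several tools are borrowed. The set $K$ of Lemma 1 is an invariant control set in the sense of [8]. The change of variables in (6) is standard for impulsive systems [7]. Lemma 3 combines the argument of [17] with the homotopy formula for currents; see [5] for the transport of currents by Lipschitz flows. The proof of Theorem 2 builds on the rigidity of analytic vector fields behind Nagano's theorem [18]. The lifting of a vector field to the space of switching times in (19) is modeled on the bi-submersions of [2].

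- For constant $y$, the update law (26) is Adler's phase-locking equation [1]. The use of many stable states to protect an integrator from drift is known from models of neural integrators [16].
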